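\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{The ridges of the matching polytope and the rank of hypergraph matching polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padberg's geometric rank measures distances in the ridge graph of a polytope, and Arulselvan and Karch showed that it is at most one for the matching polytope. We determine the entire ridge graph of the matching polytope of a connected simple graph. Its diameter is at most two, with $K_4$ as the only exception. We then show that no bound survives for edges of large but fixed size. For each $k\ge 440$ and infinitely many $n$, there is a $k$-uniform hypergraph with $n$ edges and maximum degree two whose matching polytope has geometric rank at least $n/114$.
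\end{abstract}

\section{Preliminaries}

Let $P\subseteq\mathbb{R}^n$, $n\ge2$, be a full dimensional integral polytope. Two facets of $P$ are \textbf{adjacent} if they meet in a ridge, that is, in a face of dimension $n-2$. This defines the \textbf{ridge graph} of $P$, whose nodes are the facets. The next two definitions are due to Padberg~\cite{Pa}.

\begin{defn}
A formulation of $P$ is a set of facet inequalities whose integer solutions are exactly the integer points of $P$. It is minimal if none of its proper subsets is a formulation.
\end{defn}

\begin{defn}
A facet has rank $0$ if it belongs to some minimal formulation. The rank of any other facet is its distance in the ridge graph from the facets of rank $0$. The largest rank of a facet is the geometric rank of $P$.
\end{defn}

Padberg conjectured that the matching polytope has geometric rank at most one. Arulselvan and Karch~\cite{AK} (see also~\cite{Ar}) proved this by finding one suitable neighbour of each odd set facet. We ask what the rest of the ridge graph looks like, and whether distances in it remain bounded when edges are allowed to have any fixed size. Section~\ref{sec:graphs} answers the first question by a complete list. Section~\ref{sec:hyper} answers the second in the negative.

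Adjacency of vertices is classical. Two matchings are adjacent exactly when their symmetric difference is connected~\cite{Ch}, and the perfect matching polytope of a complete graph has diameter at most two~\cite{PR}. For facets, the dimension theory of Edmonds, Lov\'asz and Pulleyblank~\cite{ELP} can decide any given pair. We know of no earlier list of the adjacent pairs, and of no determination of the diameter of the ridge graph.

We name a facet by its slack, an affine function that is nonnegative on $P$ and vanishes on the facet. The following tests are standard.

\begin{lem}\label{lem:test}
Let $f,g$ be distinct facets and let $\Phi=\{x\in P: f(x)=g(x)=0\}$. Each of these conditions is equivalent to the adjacency of $f$ and $g$.
\begin{itemize}
\item[(i)] Every affine function that vanishes on $\Phi$ is a linear combination of $f$ and $g$.
\item[(ii)] Every affine function that vanishes on $\Phi$ and is nonnegative on $P$ is a nonnegative combination of $f$ and $g$.
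\item[(iii)] No third facet contains $\Phi$.
\end{itemize}
\end{lem}

\section{Near perfect matchings of factor critical graphs}

Graphs in this section may have parallel edges but no loops. We identify a matching with its incidence vector. We write $N(v)$ for the set of neighbours of $v$, and $N[v]=N(v)\cup\{v\}$. The set of edges at $v$ is $\delta(v)$, and the set of edges inside a node set $U$ is $E[U]$.

\begin{defn}
A near perfect matching (n.p.m.) is a matching that misses exactly one node. A graph is factor critical if each of its nodes is missed by some n.p.m. A blossom is a 2-connected factor critical graph with at least three nodes.
\end{defn}

\begin{thm}[\cite{PE}]\label{thm:PE}
The near perfect matchings of a blossom $H=(V,E)$ affinely span the hyperplane $x(E)=(|V|-1)/2$.
\end{thm}

Parallel edges do not affect this statement, because every edge of a factor critical graph lies in an n.p.m. A cut node, however, gives a second equation.

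\begin{lem}\label{lem:cut}
Let $z$ be a cut node of a factor critical graph $H=(V,E)$, and let $K$ be the node set of a component of $H-z$. Then every n.p.m.\ has exactly $|K|/2$ edges inside $K\cup\{z\}$.
\end{lem}
\begin{proof}
Since $H-z$ has a perfect matching, $|K|$ is even. A matching has at most $|K|/2$ edges inside $K\cup\{z\}$ and at most $(|V|-1-|K|)/2$ other edges. An n.p.m.\ attains both bounds.
\end{proof}

A \textbf{brick} is a 3-connected graph that has a perfect matching after the deletion of any two nodes.

\begin{thm}[\cite{ELP}]\label{thm:brick}
The perfect matchings of a brick $(V,E)$ span an affine space of dimension $|E|-|V|$.
\end{thm}

Part (i) of the next lemma is the core of~\cite{AK}, where it is obtained from ear decompositions. We give a shorter proof.

\begin{lem}\label{lem:cover}
Let $H=(V,E)$ be a simple blossom, let $v\in V$, and let $D$ be the affine dimension of the set of near perfect matchings that cover $v$.
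\begin{itemize}
\item[(i)] If $v$ has degree at least $3$, then $D=|E|-2$.
\item[(ii)] If $v$ has degree $2$ and its neighbours are nonadjacent, then $D=|E|-2$ if and only if $H-N[v]$ is connected.
\end{itemize}
\end{lem}
\begin{proof}
(i) Form $H^+$ by joining a new node $o$ to every node except $v$. The perfect matchings of $H^+$ correspond affinely to the near perfect matchings of $H$ that cover $v$. As $H^+$ has $|E|+|V|-1$ edges and $|V|+1$ nodes, it suffices by theorem~\ref{thm:brick} to show that $H^+$ is a brick.

Deleting $o$ and a node $u$ leaves $H-u$, which is connected and has a perfect matching. Now delete two nodes $u,w\in V$. The rest is connected, because $v$ has a neighbour $a\notin\{u,w\}$. Take a perfect matching of $H-u$, and let $ww'$ be its edge at $w$. If $w'\neq v$, replace $ww'$ by $ow'$. If $w'=v$, let $aa'$ be the edge at $a$, and replace $wv,aa'$ by $va,oa'$. Either way we get a perfect matching of $H^+-u-w$.

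(ii) Let $N(v)=\{a,b\}$, and obtain $H'$ by contracting $\{v,a,b\}$ to a node $z$. It has $|E|-2$ edges and at least three nodes. Dropping the edge at $v$ maps the near perfect matchings of $H$ that cover $v$ onto those of $H'$. In particular $H'$ is factor critical. We have $x_{va}+x_{vb}=1$ throughout, and an n.p.m.\ of $H'$ that misses $z$ has two preimages. So the map lowers the dimension by exactly one.

By theorem~\ref{thm:PE} and lemma~\ref{lem:cut}, the image has dimension $|E|-3$ if and only if $H'$ is 2-connected. The only possible cut node of $H'$ is $z$, and $H'-z=H-N[v]$.
\end{proof}

\section{Matching polytope and its ridges}\label{sec:graphs}

Let $G=(V,E)$ be a connected simple graph with at least two edges, and let $P$ be the convex hull of its matchings. For a node $v$ and an odd set $U\subseteq V$, the functions
\[
d_v=1-x(\delta(v)),\qquad s_U=\tfrac12(|U|-1)-x(E[U])
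\]
are nonnegative on $P$. By~\cite{Ed,PE} (see also~\cite[Chapter 25]{Sc}), the facets of $P$ are
\begin{itemize}
\item[(i)] $x_e$, for every $e\in E$;
\item[(ii)] $d_v$, if $v$ has degree at least $3$, or degree $2$ and nonadjacent neighbours;
\item[(iii)] $s_U$, if $G[U]$ is a blossom.
\end{itemize}
The same list holds for an arbitrary simple graph, with the extra facet $1-x_e$ for each edge $e$ that forms a component. We write $G[W]/U$ for $G[W]$ with $U$ contracted to one node and loops deleted.

\begin{thm}\label{thm:ridges}
Two distinct facets of $P$ are nonadjacent if and only if they form one of the following pairs.
\begin{itemize}
\item[(a)] $x_e$ and $d_v$, where $e=uv$, and either $N(v)-u$ consists of two adjacent nodes, or it consists of one node of degree at least $2$.
\item[(b)] $x_e$ and $s_U$, where $e\in E[U]$ and $G[U]-e$ is not a blossom, except when $U$ is a triangle whose node opposite to $e$ has degree $2$ in $G$.
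\item[(c)] $d_u$ and $d_v$, where either $N(u)-v$ and $N(v)-u$ are the same set of two nodes, or $uv\notin E$ and $N(u)\cup N(v)$ consists of three nodes that span at least one edge.
\item[(d)] $d_v$ and $s_U$, where $v\notin U$, and $N(v)\setminus U$ is either empty or a single node that has a neighbour in $U$.
\item[(e)] $d_v$ and $s_U$, where $v\in U$ has degree $2$ in $G$ and $G[U]-N[v]$ is disconnected.
\item[(f)] $s_U$ and $s_W$, where
\begin{itemize}
\item $|U\cap W|=1$ and some edge joins $U\setminus W$ to $W\setminus U$, or
\item $|U\cap W|\ge2$ and neither set contains the other, or
\item $U\subset W$ and $G[W]/U$ is not a blossom.
\end{itemize}
\end{itemize}
\end{thm}

\begin{thm}\label{thm:diam}
The ridge graph of $P$ has diameter at most $2$, unless $G=K_4$. For $K_4$ the diameter is $3$.
\end{thm}

\textit{Note: Fix a node $v$ of degree at least $3$ and an edge $e\in\delta(v)$. By theorem~\ref{thm:ridges}, every facet $s_U$ is adjacent to $d_v$ (if $v\in U$) or to $x_e$ (if $v\notin U$). Both have rank $0$~\cite{AK}. So whenever $G$ has such a node, two fixed facets suffice for Padberg's conjecture.}

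\begin{proof}[Proof of Theorem~\ref{thm:ridges}]
In each case $\Phi$ is the intersection of the two facets, and $h=h_0+\sum_e h_ex_e$ is an affine function that vanishes on $\Phi$. To prove adjacency we use lemma~\ref{lem:test}(i) or (iii). To disprove it we exhibit a function that violates lemma~\ref{lem:test}(ii), which we call a \textbf{witness}. If $G[U]$ is a blossom, it has an edge that avoids any given node $w$. Hence $s_U$ cannot occur in a nonnegative combination of functions of types (ii) and (iii) that equals $d_w$.

\medskip\noindent\textbf{Case 1:} $x_e$ and any other facet $g$.

If $x_e$ does not occur in $g$, then $\Phi$ is the projection of the facet $g$ along the coordinate $e$. So it has dimension $|E|-2$. In general, the two facets are adjacent exactly when the restriction of $g$ defines a facet of the matching polytope of $G-e$, and we can consult the list of facets.

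For $g=d_v$ this gives (a). For $g=s_U$ with $e\in E[U]$, the restriction is of type (iii) exactly when $G[U]-e$ is a blossom. It is of type (ii) exactly when $U$ is a triangle whose node opposite to $e$ has no further edges. This gives (b).

\medskip\noindent\textbf{Case 2:} $d_u$ and $d_v$.

Suppose $N(u)-v=N(v)-u=\{a,b\}$. If $uv\notin E$ then $d_a$ vanishes on $\Phi$, and if $uv\in E$ then $s_{\{u,v,a\}}$ does. Neither function involves $ub$ or $vb$, so we have a witness. In the second situation of (c), an edge $e$ inside $N(u)\cup N(v)$ lies in no matching that covers $u$ and $v$, so $x_e$ is a witness.

Conversely, suppose that $h$ is a third facet. We show that (c) holds. Call $\{uv\}$, and any matching of the form $\{ua,vb\}$, a \textbf{cover}. Every cover lies in $\Phi$. By the condition in (ii), neither $N(u)$ nor $N(v)$ is contained in an edge. It follows that every edge at $u$ or $v$ lies in a cover.

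\textit{Case 2a:} $h=x_e$. Then $e=ab$ avoids $u$ and $v$, and it cannot be added to any cover. So $uv\notin E$, and the nonempty sets $N(u)\setminus\{a,b\}$ and $N(v)\setminus\{a,b\}$ are the same single node $w$. Either $N(u)\cup N(v)=\{a,b,w\}$, or $N(u)=N(v)$ has two nodes.

\textit{Case 2b:} $h=d_w$. Every cover meets $w$. So $uv\notin E$ and $N(u)=N(v)=\{a,w\}$ for some $a$.

\textit{Case 2c:} $h=s_U$. If $uv\in E$, the cover $\{uv\}$ shows that $U$ is a triangle containing $u$ and $v$. Both nodes have neighbours outside $U$, and no cover avoids $E[U]$. So they have the same single neighbour outside $U$, and (c) holds.

Now let $uv\notin E$. Covers have two edges, so $|U|\le5$. If $U$ were a triangle it would miss one of the two nodes, say $v$. Every edge at $u$ would then lie in this triangle, contrary to (ii). So $|U|=5$, every cover lies in $E[U]$, and $N[u]\cup N[v]\subseteq U$. The three nodes of $U\setminus\{u,v\}$ span an edge, since $G[U]$ is not bipartite. Either they make up $N(u)\cup N(v)$, or $N(u)=N(v)$ has two nodes.

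\medskip\noindent\textbf{Case 3:} $d_v$ and $s_U$. Put $A=N(v)\setminus U$.

\textit{Case 3a:} $v\notin U$. If $A=\emptyset$, every matching in $\Phi$ covers all of $U$, so $d_u$ is a witness for any $u\in U$. If $A=\{a\}$ and $e$ joins $a$ to $U$, then $x_e$ is a witness.

Otherwise pick $a\in A$. Every n.p.m.\ of $G[U]$, together with $va$, lies in $\Phi$. By theorem~\ref{thm:PE} we can subtract a multiple of $s_U$ from $h$ so that $h_e=0$ on $E[U]$. Every edge at $v$ can be combined with an n.p.m.\ of $G[U]$, so now $h_e=-h_0$ on $\delta(v)$. After subtracting $h_0d_v$, we have $h_0=0$ and $h_e=0$ on $E[U]\cup\delta(v)$.

Let $e$ be any other edge. If $e$ meets $U$, some node of $A$ is not on $e$, because (d) fails. If $e$ does not meet $U$, some neighbour of $v$ is not on $e$, by (ii). Match $v$ to this node, and add $e$ and a suitable n.p.m.\ of $G[U]$. The result lies in $\Phi$, so $h_e=0$. Hence $h=0$.

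\textit{Case 3b:} $v\in U$ and $A\ne\emptyset$. Here $v$ has degree at least $3$. Pick $a\in A$, and subtract a multiple of $d_v$ so that $h_{va}=0$. Every n.p.m.\ of $G[U]$ lies in $\Phi$, once we add $va$ to those that miss $v$. By theorem~\ref{thm:PE} we can subtract a multiple of $s_U$ so that $h_0=0$ and $h_e=0$ on $E[U]$. Any other edge forms a member of $\Phi$ with a suitable n.p.m.\ of $G[U]$. Hence $h=0$.

\textit{Case 3c:} $v\in U$ and $A=\emptyset$. Every edge outside $E[U]$ can be added to some n.p.m.\ of $G[U]$ that covers $v$. So $\dim\Phi=D+|E\setminus E[U]|$, where $D$ is as in lemma~\ref{lem:cover} for $H=G[U]$. That lemma gives (e).

\medskip\noindent\textbf{Case 4:} $s_U$ and $s_W$.

\textit{Case 4a:} $|U\cap W|\le1$. Suppose $U\cap W=\{z\}$ and $e$ joins $U\setminus W$ to $W\setminus U$. A matching in $\Phi$ that contained $e$ would cover $z$ twice, so $x_e$ is a witness.

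Otherwise, fix an n.p.m.\ of $G[W]$ that covers no node of $U$, and let the n.p.m.\ of $G[U]$ vary. Theorem~\ref{thm:PE} shows that $h_e$ is constant on $E[U]$. By symmetry it is constant on $E[W]$. So we may assume that $h_0=0$ and $h_e=0$ on $E[U]\cup E[W]$. Any other edge forms a member of $\Phi$ with suitable near perfect matchings of $G[U]$ and $G[W]$. Hence $h=0$.

\textit{Case 4b:} $|U\cap W|\ge2$, and neither set contains the other. Let $I=U\cap W$, and let $E[X,Y]$ be the set of edges between $X$ and $Y$. The usual uncrossing identities read
\begin{align*}
s_U+s_W&=s_I+s_{U\cup W}+x(E[U\setminus W,W\setminus U]) &&\text{for odd $|I|$,}\\
s_U+s_W&=s_{U\setminus W}+s_{W\setminus U}+\sum_{w\in I}d_w+x(E[I,V\setminus(U\cup W)]) &&\text{for even $|I|$.}
\end{align*}
Every term on the right vanishes on $\Phi$. For odd $|I|$ the nonzero function $s_I$ is a witness, since both $E[U]$ and $E[W]$ have edges outside $E[I]$. For even $|I|$, any $d_w$ with $w\in I$ is a witness.

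\textit{Case 4c:} $U\subset W$. Let $H=G[W]/U$, with contracted node $z$. The restrictions to $E[W]\setminus E[U]$ of the matchings in $\Phi$ are exactly the near perfect matchings of $H$.

If $H$ is not factor critical, some $w\in W$ is covered by every matching in $\Phi$, and $d_w$ is a witness. Suppose $H$ is factor critical and has a cut node. This node must be $z$, because $G[W]$ is 2-connected. For a component $K$ of $H-z$, the function $s_{U\cup K}$ vanishes on $\Phi$ by lemma~\ref{lem:cut}. It is a witness because $E[U]\subsetneq E[U\cup K]\subsetneq E[W]$.

Finally let $H$ be a blossom. Fix an n.p.m.\ of $H$ that misses $z$, and let the n.p.m.\ of $G[U]$ vary. As before, we may assume that $h_e=0$ on $E[U]$. By theorem~\ref{thm:PE} for $H$, we can then subtract a multiple of $s_W-s_U$ so that $h_0=0$ and $h_e=0$ on $E[W]$. Every node of $W$ is missed by a member of $\Phi$ contained in $E[W]$, so any other edge can be added to such a member. Hence $h=0$.
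\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Take a nonadjacent pair of facets. If some variable $x_f$ occurs in neither of them, then $x_f$ is a common neighbour. So we assume that every variable occurs in one of them, and go through the list.

\textbf{Pair (a).} The graph would be a star, in which (a) does not occur.

\textbf{Pair (b).} Here $U=V$. Let $e=pq$. If some node $v\ne p,q$ has degree at least $3$, then $d_v$ is a common neighbour. Otherwise $G$ consists of internally disjoint paths from $p$ to $q$. If all have length at most $2$, the perfect matching of $G-p$ forces $G$ to be a triangle, in which (b) does not occur. So one of them has length at least $3$. Let $v$ be the neighbour of $p$ on this path. The neighbours of $v$ are nonadjacent and $G-N[v]$ is connected, so $d_v$ is a common neighbour.

\textbf{Pair (c).} The graph is a cycle $uavb$, possibly with the chord $uv$. Without the chord we take $d_a$, and with it we take $x_{uv}$.

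\textbf{Pair (d).} Here $N(v)\subseteq U$. Every $u\in N(v)$ has degree at least $3$, so $d_u$ is adjacent to $s_U$. It is also adjacent to $d_v$, unless $N[u]=N[v]$ has four nodes. If this happens for every $u\in N(v)$, then $G=K_4$.

\textbf{Pair (e).} Let $a\in N(v)$. Since $G[U]$ is 2-connected, $a$ has a neighbour in each component of $G[U]-N[v]$. So it has degree at least $3$, and $d_a$ is a common neighbour.

\textbf{Pair (f).} We have $W\not\subseteq U$, so some $v\in U\cap W$ has a neighbour in $W\setminus U$. It has degree at least $3$, and $d_v$ is a common neighbour.

\smallskip
This leaves the pair $d_v,s_{V-v}$ in $K_4$. The neighbours of $d_v$ are the three facets $x_e$ with $e\notin\delta(v)$ and the three triangles through $v$. The neighbours of $s_{V-v}$ are the three facets $x_e$ with $e\in\delta(v)$ and the three facets $d_u$ with $u\neq v$. These two lists are disjoint, and any two facets of type (i) are adjacent. So the distance is $3$.
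\end{proof}

\section{Hypergraph matchings and Padberg's conjecture}\label{sec:hyper}

The matching polytope of a hypergraph is the convex hull of its sets of pairwise disjoint edges. It is full dimensional, and every facet other than $x_e\ge0$ has the form $yx\le\beta$ with $y\ge0$ and $\beta>0$.

\begin{thm}\label{thm:hyper}
For all integers $k\ge440$ and $q\ge2$, there is a $k$-uniform hypergraph with $114q$ edges whose matching polytope has geometric rank at least $q$. Every node lies in at most two edges, and the edges can be ordered so that any two intersecting edges are fewer than $240$ places apart.
\end{thm}

\textit{Note: The ridge graph then has diameter at least $q$, although the ordering lets dynamic programming find a maximum weight matching with a linear number of operations. We have not optimized the constants, and we do not settle the values $3\le k<440$.}

\medskip
We first need a way to recognize facets of positive rank.

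\begin{lem}\label{lem:rank0}
Let $yx\le\beta$, with $y\ge0$, be a facet of the matching polytope of a hypergraph. If $2y_e\le\beta$ for every edge $e$, then this facet does not have rank $0$.
\end{lem}
\begin{proof}
Let $\chi_e$ denote a unit vector. The point $-\chi_e$ violates only the facet $x_e\ge0$, so every formulation contains this facet. Suppose $yx\le\beta$ belongs to a minimal formulation. Then some integer point $z$ violates it and satisfies all other members. So $z\ge0$ is not a matching, and $z\ge\chi_e+\chi_f$ for two equal or intersecting edges $e,f$. The point $\chi_e+\chi_f$ satisfies $yx\le\beta$, so it violates another member. That member has nonnegative coefficients, so $z$ violates it too, a contradiction.
\end{proof}

Our hypergraph comes from a cyclic word. Its edges are the letters, and its important matchings are the blocks of $N$ consecutive positions. Such blocks also appear as the maximum stable sets in the facet producing graphs of Trotter~\cite{Tr}. We will repeat some letters, so that the facets spanned by the blocks are arranged like the vertices of a product of $N$ simplices.

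Put $N=6q$. The \textbf{positions} are the elements of $\mathbb{Z}_{20N}$. We write $(r,c)$ for the position $rN+c$, which has \textbf{row} $r\in\mathbb{Z}_{20}$ and \textbf{column} $c\in\{0,\dots,N-1\}$. Start with a different letter at each position, and make three changes.
\begin{itemize}
\item[(L1)] For even $c$, identify the letters at $(0,c)$ and $(4,c+1)$.
\item[(L2)] For odd $c<N-1$, identify the letters at $(8,c)$ and $(12,c+1)$.
\item[(L3)] Delete the letter at $(8,N-1)$. In its place write both the letter at $(12,0)$ and the letter at $(16,0)$.
\end{itemize}
There are now $n=19N=114q$ letters. A letter is \textbf{plain} if it has one position and \textbf{shared} if it has two. The \textbf{window} $W_\tau$ consists of the positions $\tau,\dots,\tau+N-1$, and its \textbf{phase} is $\tau\bmod N$. A window has one position in each column and meets at most two rows, which are consecutive. So no letter occurs twice in it. We use the same name for a window and for its set of letters.

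The \textbf{depth} of column $c$ is $\min(c,N-1-c)$. The \textbf{level} of a letter is the least depth of a column in which it occurs. Two letters \textbf{conflict} if their levels differ by at most $5$ and no window contains both.

Each level has at most $40$ letters, so a letter has fewer than $440$ conflicts. Create a node for each conflicting pair. Turn each letter into an edge consisting of the nodes of its conflicts and enough private nodes to reach size $k$. The matchings of this hypergraph are the conflict-free sets of letters. Every node lies in at most two edges, and sorting by level gives the required ordering. Let $P$ be the matching polytope, and let $\Pi\subseteq P$ be the convex hull of the windows.

A \textbf{selection} is a set $J=\{\tau_0,\dots,\tau_{N-1}\}\subseteq\mathbb{Z}_{20N}$ with $\tau_c\equiv c\pmod N$.

\begin{lem}\label{lem:Pi}
The polytope $\Pi$ is full dimensional. It has exactly one facet $F_J$ for each selection $J$, and no others. This facet is defined by an inequality $y^Jx\le\beta^J$ whose slack at $W_\tau$ is $1$ for $\tau\in J$ and $0$ otherwise. Two facets are adjacent if and only if their selections differ in exactly one phase.
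\end{lem}
\begin{proof}
For $(y,\beta)\in\mathbb{R}^{n+1}$, let $w(p)$ be the total $y$-weight of the letters at position $p$, and let $s(\tau)=\beta-y(W_\tau)$. Then
\begin{equation}\label{eq:step}
w(p+N)-w(p)=s(p)-s(p+1).
\end{equation}
The windows of one phase partition the positions. So $s$ lies in the space $L$ of functions on $\mathbb{Z}_{20N}$ that have the same sum over every phase. This space has dimension $19N+1=n+1$.

Suppose $s=0$. By~\eqref{eq:step}, $w$ is constant on each column. By (L1) and (L2) all columns have the same value $t$, and (L3) gives $t=2t$. Every letter stands alone at some position, so $y=0$ and $\beta=0$. Hence $(y,\beta)\mapsto s$ is an isomorphism onto $L$, and $\Pi$ is full dimensional.

The valid inequalities for $\Pi$ correspond to the nonnegative members of $L$. These form the cone over a product of $N$ simplices, whose vertices are the indicator functions of the selections. The facets and ridges of $\Pi$ correspond to the vertices and edges of this product.
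\end{proof}

Let $J^0$ be the selection with $\tau_c=(18,c)$ for even $c$ and $\tau_c=(6,c)$ for odd $c$. Call a selection \textbf{near} if it differs from $J^0$ in at most $q-1$ phases.

\begin{lem}\label{lem:weights}
Let $J$ be near, and let $y=y^J$. Then the values of $w$ within one column differ by at most $1$, and every letter has weight greater than $N/2$ and at most $2N+1$.
\end{lem}
\begin{proof}
Write $\tau_N=\tau_0$. By~\eqref{eq:step}, as we go around column $c$, the value of $w$ rises by one after position $\tau_c$ and falls by one after position $\tau_{c+1}-1$. This proves the first claim.

Define $t_c$ and $\varepsilon_c$ by
\begin{align*}
w(12,c)&=t_c, & w(0,c)&=t_c+\varepsilon_c &&\text{for even $c$,}\\
w(4,c)&=t_c, & w(8,c)&=t_c+\varepsilon_c &&\text{for odd $c$.}
\end{align*}
Let $I_c$ consist of the positions of column $c$ in rows $12,\dots,19$ for even $c$, and in rows $4,\dots,7$ for odd $c$. Then
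\[
\varepsilon_c=\mathbf{1}[\tau_c\in I_c]-\mathbf{1}[\tau_{c+1}-1\in I_c].
\]
For $J^0$ every $\varepsilon_c$ equals $1$. Changing one $\tau_c$ changes at most two of these numbers, each by at most one. So if $J$ differs from $J^0$ in $j$ phases, then $\sum_c(1-\varepsilon_c)\le2j$. In particular, at most $j$ of the $\varepsilon_c$ equal $-1$.

Rules (L1) and (L2) give $t_{c+1}=t_c+\varepsilon_c$ for $c<N-1$. Rule (L3) gives $t_{N-1}+\varepsilon_{N-1}=2t_0+\eta$, where $\eta=w(16,0)-w(12,0)$ has absolute value at most $1$. Therefore
\[
t_0=\sum_c\varepsilon_c-\eta,\qquad\text{so}\qquad N-2j-1\le t_0\le N+1.
\]
It follows that $N-3j-1\le t_c\le2N$ for all $c$. Thus every value of $w$, and so every letter weight, lies between $N-3j-2$ and $2N+1$. For $j\le q-1$ the lower bound is at least $3q+1>N/2$.
\end{proof}

It remains to show that the matchings outside $\Pi$ do not interfere with the facets of near selections.

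\begin{lem}\label{lem:helly}
If every two letters of a set $X$ lie in a common window, then $X$ lies in a window.
\end{lem}
\begin{proof}
A shared letter occupies the rows $\{0,4\}$, $\{8,12\}$ or $\{8,16\}$. Two shared letters in a common window occur there in the same row. So if all letters of $X$ are shared, then $X$ lies in row $0$ or in row $8$, and a row is a window.

Otherwise $X$ has a plain letter, at a position $p$ in row $r$. For each letter of $X$ choose a position at cyclic distance less than $N$ from $p$. Its row is within one of $r$. We claim that any two chosen positions are at distance less than $N$.

This is clear for two plain letters. For two shared letters, the chosen rows are multiples of $4$ that differ by at most $2$, so they are equal. Now take a plain letter at $p'$ and a shared letter. The shared letter has a position at distance less than $N$ from $p'$. The row of this position is within $3$ of the chosen row, so it is the chosen position. This proves the claim.

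The chosen positions lie in an arc of fewer than $2N$ positions around $p$. The two extreme ones are at distance less than $N$, so all of them lie in a window.
\end{proof}

\begin{lem}\label{lem:valid}
Let $J$ be near, and let $(y,\beta)=(y^J,\beta^J)$. Every matching $S$ that is not a window satisfies $y(S)<\beta$.
\end{lem}
\begin{proof}
Link the two columns of each shared letter in $S$. They are cyclically consecutive. No column is linked to both of its neighbours, because the two letters responsible would have no row in common and would conflict. So the columns fall into \textbf{groups} of size one or two, and all positions of a letter of $S$ lie in one group.

The letters of $S$ in one group have levels within one of each other. By lemma~\ref{lem:helly} they lie in a window. Choose such a window for each group, and for each column $c$ of the group let $p_c$ be the position of this window in column $c$. Every letter of $S$ stands at some $p_c$. Call column $c$ \textbf{full} if all letters at $p_c$ belong to $S$. If $b\ge1$ columns are not full, lemma~\ref{lem:weights} gives
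\begin{equation}\label{eq:loss}
y(S)<\sum_c w(p_c)-bN/2.
\end{equation}

\noindent\textbf{Case 1:} $b\ge2$. Comparing column by column with any window, we get $\sum_c w(p_c)\le\beta+N$. So $y(S)<\beta$ by~\eqref{eq:loss}.

\medskip\noindent\textbf{Case 2:} $b\le1$. Consider a group whose columns are all full. We claim that any window containing its letters from $S$ contains its positions $p_c$. If the group is a single column, its letter is plain and the claim is clear. If it has two columns, one of the two positions $p_c$ holds a shared letter and the other holds a plain letter. (The two letters of (L3) cannot stand at different positions of one window.) The plain letter fixes the position of the window in its column. The shared letter must then occur in the other column, which fixes that position too.

If $b=1$, the group of the nonfull column occupies one depth or two consecutive depths. Discard all columns of these depths, of which there are at most four. If $b=0$, discard nothing. Let $c_1<\dots<c_{2l}$ be the remaining columns, and let $r_i$ be the row of $p_{c_i}$. The columns $c_i$ and $c_{2l+1-i}$ have equal depth, and the depths of $c_i$ and $c_{i+1}$ differ by at most $3$.

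Suppose $i<j$ and the depths of $c_i$ and $c_j$ differ by at most $3$. The letters of $S$ in their groups have levels within $5$ of each other, so they lie in one window by lemma~\ref{lem:helly}. By the claim, this window contains $p_{c_i}$ and $p_{c_j}$. This means that
\begin{equation}\label{eq:rows}
r_i-r_j\equiv0\text{ or }1\pmod{20}.
\end{equation}
So we can define $\gamma_i\in\{0,1\}$ by $\gamma_i\equiv r_i-r_{i+1}$. For $i\le l$ put $\Gamma_i=\gamma_i+\dots+\gamma_{2l-i}$. Then $\Gamma_l\le1$ and $\Gamma_i\le\Gamma_{i+1}+2$. Also $\Gamma_i\equiv r_i-r_{2l+1-i}$ is $0$ or $1$ modulo $20$, by~\eqref{eq:rows}. Downward induction gives $\Gamma_1\le1$. Thus the rows $r_1,\dots,r_{2l}$ drop at most once, and all remaining positions $p_c$ lie in one window $W$.

If $b=0$, then $S=W$, which we have excluded. If $b=1$, then $\sum_c w(p_c)\le y(W)+4\le\beta+4$. Since $N\ge12$, inequality~\eqref{eq:loss} gives $y(S)<\beta$.
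\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Let $J$ be near. By lemma~\ref{lem:valid}, the inequality $y^Jx\le\beta^J$ is valid for $P$, and it is tight on the same vertices in $P$ as in $\Pi$. So $F_J$ is a facet of $P$. By lemma~\ref{lem:weights}, every window weighs more than $N^2/2$. Hence $\beta^J>N^2/2\ge2(2N+1)$, and $F_J$ does not have rank $0$ by lemma~\ref{lem:rank0}.

Now suppose that $J$ differs from $J^0$ in at most $q-2$ phases. By lemma~\ref{lem:Pi}, the facets of $F_J$ are its intersections with those $F_{J'}$ for which $J'$ differs from $J$ in one phase. All these $J'$ are near. A ridge lies in only two facets, so these $F_{J'}$ are all the neighbours of $F_J$ in the ridge graph of $P$.

By induction, every facet of $P$ within distance $q-1$ of $F_{J^0}$ belongs to a near selection. None of them has rank $0$, so $F_{J^0}$ has rank at least $q$.
\end{proof}

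\end{document}
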